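# The Complexity of Between-Ride Routing with Competing Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ride-hailing driver can efficiently compute the best route to follow while waiting for a request. When many drivers do so, they lower one another's pickup rates, and their routes must form an equilibrium. We classify the complexity of finding this equilibrium for a continuum of drivers who do not discount and who may switch off requests on roads that pay less than the top fare. The accuracy $\varepsilon$ is the error allowed in the equilibrium conditions.

Suppose first that drivers plan for one ride. If matching on the roads is Cobb–Douglas with a fixed common rational elasticity $\alpha$, an $\varepsilon$-equilibrium can be found on every network in time polynomial in the input length and $\log(1/\varepsilon)$. We prove this by showing that value adjustment is nonexpansive in the $\ell_{1+\alpha}$ norm and applying a recent fixed-point algorithm. For every regular matching law that is not Cobb–Douglas, the same task is at least as hard as solving simple stochastic games. Time polynomial in $1/\varepsilon$ and the magnitudes of the data still suffices. Finally, if a ride can lead to a second ride, even with small probability, the problem is PPAD-hard at constant accuracy for every regular law.

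## I. INTRODUCTION

Drivers for ride-hailing services spend much of their shift without a passenger. Routing software can tell them where to go during this time, but advice that is good for one driver can be poor when everyone follows it. Each vacant car takes requests away from the other cars on its road. It also changes how many cars reach the next road still vacant.

Schneider, Kuan, Roozbehani and Dahleh [1] formulated the between-ride problem for one driver and one ride, and solved it with $O(n|E|)$ operations on a network with $n$ nodes and edge set $E$. They left two questions for future work: how to route drivers who affect one another's pickup rates and prices, and how to account for later rides.

In this paper, we determine how far efficient computation extends in these directions. The answer depends on the *matching law*, which gives the probability of crossing a road unmatched as a function of the ratio of drivers to demand. The table summarizes our results for the model of Section II. They apply to laws that are regular in the sense of Definition 1.

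| Setting | Moderate accuracy | Exponentially small error |
|---|---|---|
| One ride, Cobb–Douglas law with rational elasticity | polynomial | polynomial (Theorem 1) |
| One ride, law not Cobb–Douglas | polynomial (Theorem 2) | hard for simple stochastic games (Theorem 3) |
| Two rides, any law | PPAD-hard (Theorem 4) | PPAD-hard |

Here "moderate" means that $1/\varepsilon$, the fares, the supplies and the reciprocal road costs are polynomially bounded.

Existing research treats two kinds of driver equilibrium. When competition changes rewards or waiting times but not transition probabilities, the game has a potential [2], [3]. When drivers are matched while they move, the transition probabilities depend on the flows. Models of this second kind include those of Buchholz [4], Zhang et al. [5] and Gao et al. [6]. Existence is proved in [5] and [6] by fixed-point arguments. Convergent procedures are known in special cases, such as a directed cycle [6] or the regime studied in [7].

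We know of no polynomial-time algorithm for this second kind of model on general networks, and of no hardness result for it. General mean-field games are PPAD-hard [8], but that result allows much freer dependence on the population than competition on a single road.

Our approach draws on several earlier ideas. Our main inequality is an $\ell_p$ counterpart of the monotonicity argument of Lasry and Lions [9]. Theorem 1 uses the algorithm of [10] for $\ell_p$-nonexpansive maps, which followed the algorithm of Daskalakis, Farina and Zhang [11] for even $p$. Theorem 2 adapts price adjustment under gross substitutes [12]. Related flow equilibria, without loss of flow, are studied in [13]. Theorem 4 reduces from Pure-Circuit [14] through threshold units like those of [15].

Section II describes the model. Section III reduces the equilibrium to one equation per node and proves the $\ell_{1+\alpha}$ inequality. Section IV presents the algorithms, and Section V proves the hardness results.

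## II. TECHNICAL MODEL

This section first describes matching on one road and then defines equilibrium on a network.

Suppose that available drivers enter a road at rate $s$ and that the road has demand parameter $d>0$. Each driver reaches the end unmatched with probability $\Gamma(s/d)$. This probability replaces the constant $e^{-Q_eT_e}$ of [1].

**Definition 1.** A matching law $\Gamma:[0,\infty)\to[0,1)$ is *regular* if:

- It is Lipschitz and nondecreasing, and it tends to $1$.
- It is continuously differentiable with $\Gamma'>0$ on $\{z>0:\Gamma(z)>0\}$.
- The number of matches $z(1-\Gamma(z))$ is nondecreasing.
- It can be evaluated to $b$ bits in time polynomial in $b$ and the length of its argument.

Examples are the urn–ball law $e^{-1/z}$ and the law $z/(1+z)$.

Another family comes from the Cobb–Douglas meeting function used in taxi models [16]. Fix $\alpha\in[0,1)$. Along a road of unit length, let the vacant flow $s$ lose $d^{1-\alpha}s^\alpha/(1-\alpha)$ drivers per unit distance. Integration gives

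$$\Gamma_\alpha(z)=\big(1-z^{\alpha-1}\big)_+^{1/(1-\alpha)}.$$

We call $\Gamma$ *Cobb–Douglas with elasticity $\alpha$* if $\Gamma(z)=\Gamma_\alpha(z/z_*)$ for some $z_*>0$. The case $\alpha=0$ is frictionless matching, with $\min(s,d)$ matches.

### A. Road Network Model

The network is a directed multigraph $(N,E)$ with $|N|=n$. Vacant drivers appear at node $i$ at rate $\lambda_i\ge0$. On an edge $e=(i,j)$, let $f_e$ be the rate at which drivers enter, and let $s_e\le f_e$ be the rate of those who have requests switched on.

Each edge has a survival probability $\gamma_e(s_e)$, a nonincreasing fare $R_e(s_e)\in[0,\bar R]$ and a nondecreasing cost $c_e(f_e)\ge0$. Thus surge prices and congestion may respond to the drivers. We take $\bar R\ge1$. There are two types of edges.

- A *road* has $i\ne j$ and cost at least $\underline c$, where $0<\underline c\le1$. The cost is charged for the whole road. Either $\gamma_e(s)=\Gamma(s/d_e)$, or the road is *empty* of demand and $\gamma_e\equiv1$.
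- A *stand* is a loop with $\gamma_e\equiv0$. The driver waits there until matched, and $c_e$ is the cost of the wait. Every node has a stand with $R_e=c_e=0$, which represents quitting.

On an *optional* road, drivers may switch requests off. On a *mandatory* road and at a stand, they may not, so $s_e=f_e$. We assume that mandatory roads have $R_e\equiv\bar R$.

Write $g_e(s)=s\gamma_e(s)$. This function is nondecreasing and $1$-Lipschitz. The edge delivers vacant drivers to $j$ at rate $g_e(s_e)+f_e-s_e$.

A *choice* at $i$ is an outgoing edge together with a permitted mode, on or off. Given node values $V$, the payoffs of the two modes are

$$h_e^{\rm on}=(1-\gamma_e(s_e))R_e(s_e)+\gamma_e(s_e)V_j-c_e(f_e),\qquad h_e^{\rm off}=V_j-c_e(f_e).\tag{1}$$

A choice is *used* if its rate, $s_e$ or $f_e-s_e$, is positive.

**Definition 2.** A triple $(f,s,V)$ is an *$\varepsilon$-equilibrium* if the following hold at every node $i$.

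- **(E1)** The largest payoff of a choice at $i$ is within $\varepsilon$ of $V_i$.
- **(E2)** Every used choice at $i$ has payoff at least $V_i-\varepsilon$.
- **(E3)** The total rate entering the edges out of $i$ is within $\varepsilon$ of $\lambda_i$ plus the rate delivered to $i$.

For $\varepsilon=0$, each driver solves a between-ride problem of the type in [1], with the probabilities and prices that all drivers together produce.

The law $\Gamma$ is fixed. The input consists of the network, the rational numbers $\lambda_i$, $d_e$ and $\varepsilon\in(0,1)$, and the functions $R_e$ and $c_e$. These functions are continuous and piecewise linear with rational data.

## III. RESULTS

First, we eliminate the flows and obtain one equation for each node. Then we show that Cobb–Douglas matching gives these equations a special structure.

Set

$$\Lambda=n+\sum_i\lambda_i,\qquad \bar f=\frac{(\bar R+1)\Lambda}{\underline c},\qquad \rho=\frac{\varepsilon}{4\bar f},\qquad L=\frac{7|E|}{\rho},\qquad B=[-1,\bar R]^N.$$

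For $t\ge0$ and $v\le\bar R$, define the perturbed payoff

$$H_e(t,v)=v-c_e(t)-\rho t+(1-\gamma_e(t))\cdot\begin{cases}(R_e(t)-\rho t-v)_+&\text{on an optional road,}\\ R_e(t)-v&\text{otherwise.}\end{cases}$$

The function $H_e(t,v)+\rho t$ is at most $\bar R$ and is nonincreasing in $t$. It is nondecreasing and $1$-Lipschitz in $v$.

Let $A_e(v)=\min\{t\ge0:R_e(t)-\rho t\le v\}$ on an optional road, and let $A_e=\infty$ otherwise. For $V\in B$ and $e=(i,j)$, define

$$F_e=\min\{t\ge0:H_e(t,V_j)\le V_i\},\qquad S_e=\min\{F_e,A_e(V_j)\},\qquad G_e=g_e(S_e)+F_e-S_e.$$

The *excess* of drivers at $i$ is

$$Z_i(V)=\lambda_i+\frac\varepsilon2+\sum_{e\text{ into }i}G_e-\sum_{e\text{ out of }i}F_e.$$

Both $F_e$ and $G_e$ are nonincreasing in $V_i$. On a road, $F_e$ is nondecreasing in $V_j$. Therefore

$$Z_i\text{ is nonincreasing in }V_k\text{ for every }k\ne i.\tag{2}$$

A change of $V$ by $u$ changes $F_e$ and $S_e$ by at most $2\|u\|_\infty/\rho$, and $G_e$ by at most twice that. Therefore

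$$\|Z(V+u)-Z(V)\|_1\le(6|E|/\rho)\,\|u\|_\infty.\tag{3}$$

Since $H_e$ and $R_e(t)-\rho t$ decrease in $t$ at rate at least $\rho$, bisection evaluates $F$, $S$ and $Z$ to $b$ bits in polynomial time.

**Proposition 1.** *Let $V\in B$.*

*(a) If $Z_i(V)\ge-\varepsilon/4$ for all $i$, then $V_i\ge-1/2$ for all $i$.*

*(b) If $|Z_i(V)|\le\varepsilon/4$ for all $i$, then $(F,S,V)$ is a $(3\varepsilon/4)$-equilibrium, and $F_e\le\bar f$ for all $e$.*

*Proof.* Summing the excesses gives $\sum_e(F_e-G_e)\le\Lambda$. Every term is nonnegative, so each stand has $F_e\le\Lambda$. The quitting rate at $i$ is $(-V_i)_+/\rho$. Hence $V_i\ge-\rho\Lambda\ge-1/2$, which proves (a).

For (b), write $H=H_e(F_e,V_j)$. We claim that each mode of $e$ has payoff at most $H+2\rho F_e$, and that each used mode has payoff at least $H$. This is immediate unless $e$ is optional. On an optional road there are two cases.

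- If $F_e<A_e(V_j)$, the off mode is unused, $h^{\rm off}_e\le h^{\rm on}_e$, and $H\le h_e^{\rm on}\le H+2\rho F_e$.
- If $F_e\ge A_e(V_j)$, then $h^{\rm off}_e=H+\rho F_e$. If $S_e>0$, then $R_e(S_e)-V_j=\rho S_e$, so $0\le h^{\rm on}_e-h_e^{\rm off}\le\rho F_e$. If $S_e=0$, the on mode is unused and $h_e^{\rm on}\le h_e^{\rm off}$.

This proves the claim. Also $H\le V_i$, with equality when $F_e>0$. Thus every used choice has payoff at least $V_i$.

Put $U_i=\bar R-V_i\in[0,\bar R+1]$. Weighting the last inequality by the rates of the two modes gives $F_eU_i\ge c_e(F_e)F_e+G_eU_j$. Summing over the edges gives

$$\sum_ec_e(F_e)F_e\le\sum_iU_i\,(\lambda_i+\varepsilon/2-Z_i)\le(\bar R+1)\Lambda.$$

Hence $F_e\le\bar f$ on roads as well, and every payoff at $i$ is at most $V_i+\varepsilon/2$. The rate out of each node is at least $\varepsilon/4$, so each node has a used choice. This gives (E1) and (E2). The error in (E3) is $|Z_i-\varepsilon/2|\le3\varepsilon/4$. ∎

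All the functions in (1) are Lipschitz, with constants of polynomial bit length. We can therefore round the rates of the choices down to polynomially many bits and obtain a rational $\varepsilon$-equilibrium.

For $\alpha\in[0,1)$, let $\phi(t)=\operatorname{sgn}(t)|t|^\alpha$, with $\phi(0)=0$. This function is odd, nondecreasing and multiplicative. Under a Cobb–Douglas law, differentiation gives

$$g_e'(t)=\phi(\gamma_e(t))\quad\text{for almost every }t.\tag{4}$$

The identity also holds on empty roads and at stands. A change in value passes along a road with the factor $\gamma_e$, while a change in flow passes with the factor $g_e'$. Equation (4) lets us compare the two.

**Proposition 2.** *If the law is Cobb–Douglas with elasticity $\alpha$, then for all $V,V'\in B$,*

$$\sum_i\big(Z_i(V')-Z_i(V)\big)\,\phi(V'_i-V_i)\ge0.\tag{5}$$

*Proof.* Let $u=V'-V$ and fix an edge $e=(i,j)$. Regard each $t>0$ as a driver who can stay out, enter with requests on, or, if the road is optional, enter with requests off. Label these options

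$$(x,y)=(0,0),\qquad(1,\gamma_e(t)),\qquad(1,1).$$

Staying out has surplus zero. Entering has surplus equal to the perturbed payoff of the mode less $V_i$, so that the best entering surplus is $H_e(t,V_j)-V_i$. Each surplus has the form $a+yV_j-xV_i$, where $a$ does not depend on $V$.

By the definitions of $F_e$ and $S_e$, it is optimal to enter with requests on for $t<S_e$, to enter with requests off for $S_e<t<F_e$, and to stay out for $t>F_e$. With these options, (4) gives

$$F_e=\int_0^\infty x\,dt,\qquad G_e=\int_0^\infty\phi(y)\,dt.$$

Let $(x,y)$ and $(x',y')$ be the options that driver $t$ takes under $V$ and $V'$. Adding the two optimality inequalities gives $(y'-y)u_j\ge(x'-x)u_i$. We claim that

$$\big(\phi(y')-\phi(y)\big)\phi(u_j)\ge(x'-x)\,\phi(u_i).\tag{6}$$

If $x=x'$, this follows because $\phi$ is nondecreasing and preserves signs. If $x'=1$ and $x=0$, then $y=0$ and $y'u_j\ge u_i$, and we apply $\phi$ to both sides. The remaining case is symmetric.

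Integrating (6) over $t$ and summing over the edges gives (5). ∎

## IV. EQUILIBRIUM-FINDING ALGORITHMS

Both algorithms lower the value of a node that has too many drivers. The first uses Proposition 2 to find a resting point of this process without following it step by step. It relies on the following result.

**Fixed-point algorithm [10].** *Fix $1\le p<\infty$. Given an oracle for an $\ell_p$-nonexpansive map $T:[0,1]^n\to[0,1]^n$, a deterministic algorithm finds $x$ with $\|T(x)-x\|_1\le\delta$ in time polynomial in $n$ and $\log(1/\delta)$. The total time is polynomial if $T(x)$ can be evaluated to $b$ bits in time polynomial in $b$ and the length of $x$.*

By scaling, this result applies to the cube $B$. Put $\sigma=\varepsilon/(8\bar R)$. Let $\tau=1/L$ if $\alpha=0$, and let $\tau=(\sigma/(2L^2))^{\lceil1/\alpha\rceil}$ otherwise. Define

$$W(V)=Z(V)+\sigma V,\qquad T(V)=\operatorname{clip}\big(V-\tau W(V)\big),$$

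where clip projects each coordinate onto $[-1,\bar R]$.

**Algorithm 1** (Cobb–Douglas law).

1. Apply [10] with $p=1+\alpha$ to find $V\in B$ with $\|T(V)-V\|_1\le\tau\varepsilon/8$.
2. Return $V$ and the rounded rates $F$, $S$.

**Algorithm 2** (any regular law).

1. Set $V_i\gets\bar R$ for all $i$.
2. Estimate each $Z_i(V)$ to within $\varepsilon/16$. If the estimate at some node $i$ exceeds $3\varepsilon/16$, set $V_i\gets V_i-\varepsilon/(8L)$ for one such node and repeat this step.
3. Return $V$ and the rounded rates $F$, $S$.

### A. Proof of Correctness

**Theorem 1.** *Fix a regular Cobb–Douglas law with rational elasticity $\alpha\in[0,1)$. On every network of Section II, Algorithm 1 finds an $\varepsilon$-equilibrium in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We first show that $T$ is nonexpansive in $\ell_p$ for $p=1+\alpha$. Clipping is nonexpansive, so it suffices to consider $V-\tau W(V)$. Let $u=V'-V$ and $w=W(V')-W(V)$. By (3) and (5),

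$$\|w\|_p\le L\|u\|_p,\qquad\sum_iw_i\phi(u_i)\ge\sigma\|u\|_p^p.\tag{7}$$

Suppose that $\alpha>0$. Integrating the bound $|\phi(a)-\phi(b)|\le2|a-b|^\alpha$ gives

$$|a+b|^p\le|a|^p+p\,\phi(a)\,b+2|b|^p.$$

We apply this to each coordinate. By (7) and the bound $\tau^\alpha\le\sigma/(2L^2)$,

$$\|u-\tau w\|_p^p\le\big(1-\tau\sigma+2\tau^pL^p\big)\|u\|_p^p\le\|u\|_p^p.$$

Suppose that $\alpha=0$. The Lipschitz map $W$ has a Jacobian $J$ almost everywhere. Its off-diagonal entries are nonpositive by (2), and its diagonal entries are at most $L$. By (7), $\sum_i(Ju)_i\ge0$ for every strictly positive $u$, so its column sums are nonnegative. Hence $I-\tau J$ is nonnegative with column sums at most one. This gives nonexpansiveness in $\ell_1$ on the convex set $B$.

For fixed $\alpha$, the number $\tau$ has polynomial bit length. Step 1 therefore takes polynomial time. It remains to check its output $V$.

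Suppose that $W_i(V)<-\varepsilon/8$. Then coordinate $i$ is clipped at $\bar R$, so $V_i\ge\bar R-\tau\varepsilon/8\ge0$. Each edge out of $i$ then has $F_e\le\tau\varepsilon/(8\rho)$. Since $\tau\le1/L$, we obtain

$$W_i\ge\varepsilon/2-|E|\tau\varepsilon/(8\rho)>0,$$

a contradiction. Thus $W_i\ge-\varepsilon/8$ for all $i$. Because $|\sigma V_i|\le\varepsilon/8$, it follows that $Z_i\ge-\varepsilon/4$.

Proposition 1(a) now gives $V_i\ge-1/2$, so no coordinate is clipped at $-1$. Hence $W_i\le\varepsilon/8$ and $|Z_i|\le\varepsilon/4$ for all $i$. Proposition 1(b) completes the proof. ∎

**Theorem 2.** *Fix any regular law. On every network of Section II, Algorithm 2 finds an $\varepsilon$-equilibrium after*

$$O\big(n|E|\,\bar R^2\Lambda/(\underline c\,\varepsilon^2)\big)$$

*updates, each of which takes polynomial time. An exact equilibrium exists.*

*Proof.* Initially $F=0$, so $Z\ge0$. A node is updated only if $Z_i>\varepsilon/8$. By (3), the update lowers $Z_i$ by at most $\varepsilon/8$. By (2), it lowers no other excess.

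Thus $Z\ge0$ is preserved. Proposition 1(a) gives $V\ge-1/2$ after each update, so the next update stays in $B$. There are therefore at most $8n(\bar R+1)L/\varepsilon$ updates. At termination $0\le Z_i\le\varepsilon/4$, and Proposition 1(b) applies.

The values and rates are bounded independently of $\varepsilon$. A limit point as $\varepsilon\to0$ is an exact equilibrium. ∎

The proof of Theorem 2 also applies when different roads have different regular laws.

## V. HARDNESS

This section examines two hypotheses of Theorem 1: the form of the matching law and the restriction to one ride. In both reductions, all roads are mandatory and all fares are equal, apart from the zero payoff of quitting.

### A. Other Matching Laws

For a regular law, define $\Theta$ on $I=(\Gamma(0),1)$ by

$$\Theta(\Gamma(z))=\Gamma(z)+z\Gamma'(z).$$

Then $g_e'=\Theta(\gamma_e)$ wherever $\gamma_e\in I$. The function $\Theta$ is continuous, and $\gamma<\Theta(\gamma)\le1$.

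A *simple stochastic game* has $k$ vertices. Two are sinks, with payoffs $0$ and $1$. Every other vertex has two successors and is of type min, max or average. Let $\Phi_v(y)$ be the sink payoff, or the corresponding operation applied to the entries of $y$ at the successors of $v$.

A game is *stopping* if play reaches a sink with probability one under all strategies. Condon [17] showed that solving general games reduces to solving stopping games. She also showed that the value vector $y^*\in[0,1]^k$ of a stopping game is the unique fixed point of $\Phi$, and that its entries are rational with denominators at most $4^k$. The best running time we know of for these games is quasipolynomial [18].

**Theorem 3.** *Fix a regular law that is not Cobb–Douglas. Computing the values of a stopping simple stochastic game reduces in polynomial time to finding an $\varepsilon$-equilibrium, with $\varepsilon$ given in binary.*

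*Proof.* The idea is to build a chain of roads that copies a value from one end to the other, while passing almost no change of flow back.

*Step 1: choice of survival probabilities.* Suppose that $\Theta(\mu\nu)=\Theta(\mu)\Theta(\nu)$ whenever $\mu,\nu,\mu\nu\in I$. Cauchy's equation then gives $\Theta(\gamma)=\gamma^\alpha$, and the bounds on $\Theta$ give $\alpha\in[0,1)$.

Where $z$ and $\Gamma$ are positive, the function $\omega=1-\Gamma^{1-\alpha}$ then satisfies $z\omega'=-(1-\alpha)\omega$. Hence $\omega=(z_*/z)^{1-\alpha}$ there for some $z_*>0$. By continuity, $\Gamma$ is Cobb–Douglas, which is a contradiction.

We may therefore fix rational $\mu,\nu$ with $\mu,\nu,\mu\nu\in I$ and $\Theta(\mu\nu)\ne\Theta(\mu)\Theta(\nu)$. Fix an integer fare $\bar R\ge10/(\mu\nu)$. We will choose a large integer $K$ and take $\varepsilon=1/K$. Constants in $O(\cdot)$ depend only on the law and on these fixed numbers.

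We work with the remaining cost $U=\bar R-V$. In these terms, a road costs $c_e+\gamma_eU_j$, a stand costs $c_e$, and quitting costs $\bar R$.

All road costs below are at least $1$. Every $\varepsilon$-equilibrium then satisfies $-\varepsilon\le U\le\bar R+\varepsilon$. The upper bound comes from quitting. For the lower bound, consider a node where $U$ has a negative minimum. Every road from it costs at least $U+1$, so (E1) must hold through a stand.

*Step 2: the network.* A *link* is a road with constant cost, nominal entry rate $K$ and nominal survival probability $\gamma^0$. If $\gamma^0=1$, the road is empty. Otherwise we choose a rational $d_e$ by bisection so that $|\gamma_e(K)-\gamma^0|\le K^{-2}$.

A *stage* has nodes $a,w,b,a'$ and three links:

| Link | $\gamma^0$ | Cost |
|---|---|---|
| $a\to w$ | $\mu\nu$ | $1+\mu$ |
| $b\to w$ | $\nu$ | $1$ |
| $a'\to b$ | $\mu$ | $1$ |

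Ignoring directions, the stage is a path with ends $a$ and $a'$. Define a *level* $y$ at each node by

$$U_a=3+y_a,\qquad U_{a'}=3+y_{a'},\qquad U_b=\frac{2+y_b}{\mu},\qquad U_w=\frac{2-\mu+y_w}{\mu\nu}.$$

On each link, the nominal equation $U_{\rm tail}=c+\gamma^0U_{\rm head}$ says that the two levels are equal.

For a link with ends $i$ and $j$, let $\kappa_{ij}=1/\Theta(\gamma^0)$ if $i$ is the tail, and $\kappa_{ij}=\Theta(\gamma^0)$ if $i$ is the head. Here $\Theta(1)=1$. The product of these numbers along the path from $a$ to $a'$ is $\Theta(\mu)\Theta(\nu)/\Theta(\mu\nu)$. In the other direction it is the reciprocal. Call *forward* the direction in which the product is some $\kappa<1$. Fix $\eta>0$ with $\bar\kappa=(1+\eta)^3\kappa<1$.

For each non-sink vertex $v$, build a chain from a node $x_v$ to a node $o_v$. It consists of one empty link followed by $\ell$ stages, joined end to end in the forward direction. For each of the two successors $u$ of $v$, add an empty *gate road* as follows.

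| Type of $v$ | Gate road | Cost at flow $f$ | Nominal net gate outflow of $x_v$ | $\Delta_v$ |
|---|---|---|---|---|
| min | $x_v\to o_u$ | $1+(f-2)_+$ | $1$ | $1$ |
| max | $o_u\to x_v$ | $1+(f-2)_+$ | $-1$ | $-1$ |
| average | $x_v\to o_u$ | $1+3f$ | $2$ | $4$ |

The first link of the chain has cost $|\Delta_v|$. It leaves $x_v$ if $\Delta_v>0$ and enters $x_v$ otherwise. The level at $x_v$ is $U-3-\Delta_v$, so this link also equates levels.

Every chain node has a stand of cost $K(f-3K)_+$, with nominal rate $3K$. Its supply is chosen so that the nominal rates balance, where the nominal gate flow at $o_v$ is zero. These supplies are nonnegative.

A used gate road costs at most $\bar R+3\varepsilon$. The total gate flow is therefore at most $D=2k(\bar R+2)$. A sink $v$ has the single node $o_v$, with supply $D+1$ and a stand of constant cost $3+y_v^*$.

Take any $\varepsilon$-equilibrium, and write $Y_v=U_{o_v}-3$. At a sink, nobody quits and the stand is used, so $|Y_v-y_v^*|\le\varepsilon$.

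*Step 3: local estimates.* An *extra* rate is an actual rate less its nominal value. A link takes the extra rate $f-K$ from its tail and delivers the extra rate $g(f)-\gamma^0K$ to its head. Taking a rate is the same as delivering its negative.

Let $i,j$ be the ends of a link, in either order. Let $0\le D'=O(D)$, and let $K/D$ be large.

**(L)** If the link delivers at least $-D'$ extra to $j$, then it takes at least $-(1+\eta)\kappa_{ij}D'-O(1/K)$ extra from $i$, and $y_i\ge y_j-O(D/K)$. If it delivers at most $D'$ extra to $j$, then it takes at most $(1+\eta)\kappa_{ij}D'+O(1/K)$ extra from $i$, and $y_i\le y_j+O(D/K)$.

The bounds on rates hold because $g$ is nondecreasing and, for $|f-K|=O(D)$, its slope is within a factor $1+\eta$ of $\Theta(\gamma^0)$. For the levels, each hypothesis gives one of two bounds on $f$.

- If $f\ge K-O(D)$, the link is used and $\gamma(f)\ge\gamma^0-O(D/K)$. Then (E2) gives $U_{\rm tail}\ge c+\gamma^0U_{\rm head}-O(D/K)$.
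- If $f\le K+O(D)$, then $\gamma(f)\le\gamma^0+O(D/K)$. Then (E1) gives $U_{\rm tail}\le c+\gamma^0U_{\rm head}+O(D/K)$.

This proves (L). We also need an estimate at the nodes.

**(N)** At a chain node of level at least $-1/2$, the extra rate of waiting and quitting is nonnegative. At a chain node of level at most $3/2$, it is at most $\bar R/K$.

In the first case $U\ge1/2$, so (E1) forces the stand to have positive cost. In the second case $U\le\bar R-1$, so by (E2) nobody quits and the stand costs at most $\bar R$.

*Step 4: the chains compute the game.* Let $\xi=\bar\kappa^\ell D+\ell D/K$, which will be very small.

Suppose that $Y_v\ge0$. By (N) and (E3), the last link delivers at least $-D-\varepsilon$ extra to $o_v$. Now apply (L), (N) and (E3) alternately, moving back toward $x_v$. The lower bound on the level loses $O(D/K)$ per link, so (N) continues to apply. Across each stage, the bound $D'$ becomes $\bar\kappa D'+O(1/K)$, and within a stage it remains $O(D)$.

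We conclude that $y_{x_v}\ge Y_v-O(\xi)$, and that the net gate outflow of $x_v$ is at most its nominal value plus $O(\xi)$. There are three cases.

- At a min vertex, both gate roads cost $1$, and we apply (E1) to both.
- At a max vertex, some gate road is used, and we apply (E2) to it.
- At an average vertex, we average the two inequalities from (E1).

In each case $y_{x_v}\le\Phi_v(Y)+O(\xi)$. Therefore, with $Y^+=\max(Y,0)$,

$$Y^+\le\Phi(Y^+)+O(\xi).\tag{8}$$

Suppose next that $Y_v\le1$. The other halves of (L) and (N) give $y_{x_v}\le Y_v+O(\xi)$. They also show that the net gate outflow is at least its nominal value less $O(\xi)$.

- At a min vertex, some gate road is used, and we apply (E2) to it.
- At a max vertex, both gate roads cost $1$, and we apply (E1) to both.
- At an average vertex with both gate roads used, we average the two inequalities from (E2).

These cases give $y_{x_v}\ge\Phi_v(Y)-O(\xi)$. If an average vertex uses only the road to $o_u$, then

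$$y_{x_v}\ge3+Y_u-O(\xi)\ge(1+Y_u)/2,$$

because $Y_u\ge-3-\varepsilon$. Therefore, with $Y^-=\min(Y,1)$,

$$Y^-\ge\Phi(Y^-)-O(\xi).\tag{9}$$

Under positional strategies, a stopping game lasts at most $k2^k$ moves in expectation. Iterate (8) along the play in which Max is greedy for $Y^+$ and Min is optimal. This gives $Y\le y^*+O(k2^k\xi)$. In the same way, (9) gives $Y\ge y^*-O(k2^k\xi)$.

With $\ell=O(k)$ and $K=2^{O(k)}$, the error is less than $16^{-k}/2$. Continued fractions then recover $y^*$ exactly. The network has polynomial encoding length. ∎

For example, the urn–ball law has $\Theta(\gamma)=\gamma(1-\ln\gamma)$. This is not a power of $\gamma$, so Theorem 3 applies.

### B. Subsequent Rides

We now let a driver who is matched on edge $e$ resume searching at node $m$ with probability $P_{em}$. With the remaining probability, the shift ends. The fare in (1) becomes $R_e+\sum_mP_{em}V_m$, and the supply at $m$ increases by $\sum_eP_{em}(s_e-g_e(s_e))$. Definition 2 is otherwise unchanged.

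We use the Pure-Circuit problem. It asks for values in $\{0,1,\bot\}$ on the nodes of a circuit, which may have cycles, where each node is the output of exactly one gate.

- A NOT gate inverts an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has two outputs, at least one of which must be in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete even when each node is the input of exactly one gate [14, Corollary 2.3].

**Theorem 4.** *Fix any regular law and any $\theta_0>0$. There is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium with subsequent rides is PPAD-hard. This holds on acyclic road networks in which each driver receives at most two rides, $\sum_mP_{em}\le\theta_0$ on every edge, and all numerical data come from a fixed finite set.*

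*Proof. Step 1: threshold units.* A *unit* $v$ has an output $x_v\in[-0.05,1.05]$ and a threshold $t_v\in\{1/4,1/2,3/4\}$. It reads at most two units, whose outputs sum to $Y_v$, and it is read by $m_v\le2$ units. It must satisfy

$$Y_v\le t_v-0.1\ \Rightarrow\ x_v\ge0.95,\qquad Y_v\ge t_v+0.1\ \Rightarrow\ x_v\le0.05.\tag{10}$$

Decode outputs of at least $0.95$ as $1$, outputs of at most $0.05$ as $0$, and all others as $\bot$. A unit with threshold $1/2$ implements NOT or NOR. Two units with thresholds $1/4$ and $3/4$, each followed by a NOT, implement PURIFY. It therefore suffices to implement units.

*Step 2: the network.* Fix $z_0>0$ with $\gamma=\Gamma(z_0)>0$. Let $\ell$ be a large constant, and put $\theta=100\gamma^\ell$. All fares are $100$.

Unit $v$ is a directed path of $\ell$ roads from $a_v$ to $b_v$. The supply is $2$ at $a_v$ and zero elsewhere. Road $l$, for $l=0,\dots,\ell-1$, has demand parameter $\gamma^l/z_0$. The first road costs $100-\theta/2$. For now the other roads cost zero; Step 4 makes their costs positive.

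A ride found on the first road ends at $b_u$ with probability $\theta/(1-\gamma)$ for each unit $u$ that $v$ reads. All other rides end the shift. For large $\ell$, these probabilities sum to at most $\min(1,\theta_0)$.

The node $b_v$ has a stand with cost

$$99+40\big(f/\gamma^\ell-100m_v-\tfrac12-t_v\big)_+.$$

The output of the unit is $x_v=V_{b_v}$.

*Step 3: exact equilibria.* In an exact equilibrium, $x_v\in[0,1]$, and so $Y_v\in[0,2]$. At an interior node of a path, the next road has positive payoff, so nobody quits there.

Write the rate entering road $l$ as $\gamma^lr_l$, and write the rate reaching $b_v$ along the path as $\gamma^\ell r_\ell$. Then

$$r_{l+1}=r_l\,\frac{\Gamma(z_0r_l)}{\gamma},\qquad r_\ell=\pi r_0,\qquad\text{where }\ \pi=\prod_{l<\ell}\frac{\Gamma(z_0r_l)}{\gamma}.$$

The sequence $r_l$ moves monotonically away from $1$. Hence

$$\pi\ge\big(\Gamma(z_0r_0)/\gamma\big)^\ell\ \text{ if }r_0\ge1,\qquad\pi\le\big(\Gamma(z_0r_0)/\gamma\big)^\ell\ \text{ if }r_0\le1.\tag{11}$$

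The payoff $h$ of entering the path satisfies

$$\frac h\theta=\frac12+\frac{1-\Gamma(z_0r_0)}{1-\gamma}\,Y_v-\pi\Big(1-\frac{x_v}{100}\Big).\tag{12}$$

For large $\ell$, equations (11) and (12) give $h<0$ if $r_0=2$, and $h>0$ if $r_0=0$. Neither case is an equilibrium. So some drivers enter and some quit, and $h=0$.

Equation (12) then confines $\pi$ between two positive constants that do not depend on $\ell$. Since $\Gamma$ is strictly increasing near $z_0$, (11) forces $r_0=1+o(1)$. Here $o(1)$ refers to $\ell\to\infty$ and is uniform over all units and equilibria. Substitution in (12) gives

$$r_\ell=\frac{1/2+Y_v}{1-x_v/100}+o(1).$$

The same analysis applies to each unit that reads $v$. Its completed rides therefore bring drivers to $b_v$ at rate $\gamma^\ell(100+o(1))$. Fix $\ell$ large enough that the total rate arriving at $b_v$ is

$$\gamma^\ell\big(100m_v+\tfrac12+Y_v+\zeta\big),\qquad|\zeta|\le0.04.$$

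If $Y_v\le t_v-0.1$, the stand has payoff $1$, and so $x_v=1$. If $Y_v\ge t_v+0.1$, the stand would have negative payoff if everyone used it. Some drivers therefore quit, and $x_v=0$.

*Step 4: constant error.* For a given unit, Step 3 uses only the conditions in that unit, the conditions on the paths of its readers, and the bounds on the outputs that these units read. It involves boundedly many bounded variables, in finitely many possible configurations.

Suppose that (10) could fail under arbitrarily small errors $\varepsilon$ and arbitrarily small perturbations of the data. A convergent subsequence of the local variables would then satisfy the exact conditions, and its limit would contradict Step 3. The bounds on the outputs follow directly from (E1).

We may therefore replace the data by nearby rational numbers, with all road costs positive, and fix $\varepsilon>0$ so that every $\varepsilon$-equilibrium satisfies (10). These choices do not depend on the circuit.

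Finally, an equilibrium exists. The roads and rides form no cycle, so flows and values are continuous functions of the splitting proportions at the nodes, and Kakutani's theorem applies. ∎

If the continuation probabilities in these instances are set to zero, Theorem 2 solves them in polynomial time. The hardness is thus caused by the second ride.

## VI. CONCLUSION

This paper classifies the complexity of between-ride routing when a continuum of drivers compete for requests along their routes. With one ride, moderate accuracy is attainable in polynomial time for every regular matching law. Exponentially small error is attainable in polynomial time for Cobb–Douglas laws with rational elasticity. Attaining it for any regular law outside the Cobb–Douglas family would also solve simple stochastic games in polynomial time. With two rides, constant accuracy is already PPAD-hard, so the two extensions proposed in [1] cannot be combined efficiently in this model unless PPAD problems can be solved in polynomial time.

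Several questions remain. Our guarantees bound the errors in the equilibrium conditions, not the distance to an exact equilibrium. Algorithm 1 uses a general fixed-point method and has not been implemented, and a network algorithm based directly on Proposition 2 could be much faster. Finally, our algorithms do not cover mandatory acceptance on roads that pay less than the top fare. On such roads a driver can benefit from competitors who take the unwanted rides, and the monotonicity used in Section III fails.
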